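\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{A Short Proof with Corrected Gains for Nash Equilibrium Seeking in Strongly Monotone Multi-Cluster Games of High-Order Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the distributed algorithm of Deng and Liu for multi-cluster games played by chains of integrators. Under their assumptions (connected undirected graphs and a strongly monotone, Lipschitz pseudo-gradient), we give a short proof that the algorithm converges globally and exponentially to the Nash equilibrium whenever its gains satisfy two explicit inequalities. The proof adds three elementary dissipation inequalities. The original gain conditions cannot be kept verbatim: for every order $n\ge2$, we construct a quadratic game in which they hold and the algorithm diverges. Only the threshold for the state-feedback gain has to change. Once it is raised, our theorem covers the entire original ranges of the other two gains.
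\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, multi-cluster games, high-order players, exponential stability.
\end{IEEEkeywords}

\section{Introduction}

In a multi-cluster game, the players of each cluster jointly minimize the sum of their costs, while the clusters compete with one another. The model thus contains both distributed optimization and noncooperative games. Equilibrium seeking algorithms were given in \cite{YeHuLewis} for unconstrained games, in \cite{Zeng} for nonsmooth constrained games, and in \cite{Meng,Zhou} in discrete time for players who must estimate the decisions of the others.

When the players are physical systems, their decisions are outputs that cannot be steered directly. For noncooperative games of integrator chains, \cite{Romano,Bianchi} evaluated the gradient at a combination of the decision and its derivatives, which reduces each player to a single integrator. In \cite{Tang}, each player tracks a virtual first-order player. For multi-cluster games, Deng and Liu \cite{DengLiu} evaluated the gradient at the actual decision. They combined it with high-gain state feedback, an integral consensus variable as in \cite{Kia}, and a leader-following estimator as in \cite{YeHu}. A related design without clusters was analyzed along similar lines in \cite{DengLuo}.

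The main result of Deng and Liu, \cite[Theorem 2]{DengLiu}, asserts global exponential convergence under explicit gain conditions. Its proof, the only one we know for this algorithm, splits the state by an orthogonal transformation and then bounds the derivative of a Lyapunov function through eleven estimates. Two of these omit a term (see Remark~\ref{rem.compare}), and with the gain conditions as printed the assertion is false.

Our aim is a short and complete proof for the same game, assumptions, algorithm and conclusion, with valid gain conditions. We make two contributions.
\begin{enumerate}
\item For connected undirected graphs and a strongly monotone, Lipschitz pseudo-gradient, we prove global exponential convergence for every order $n\ge1$ under two explicit gain inequalities (Theorem~\ref{thm.main}). The proof keeps the signal that drives the integrators as a single quantity. The primal--dual part of the loop dissipates this signal, and the rest of the loop is a stable linear filter of it. Six one-line estimates suffice.
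\item For $n\ge2$, we locate the needed correction. All consensus and estimator gains allowed in \cite{DengLiu} are covered once the state-feedback gain exceeds an explicit threshold. Moreover, any fixed positive values of these two gains work when the state-feedback gain is large enough (Corollary~\ref{cor.gains}). The threshold printed in \cite{DengLiu} is insufficient for every such $n$ (Proposition~\ref{prop.counter}).
\end{enumerate}

The ingredients have precedents. The coordinate $z$ below is that of \cite{Romano,Bianchi}, and it also occurs inside the Lyapunov functions of \cite{DengLiu,DengLuo}. The function $V_0$ is the cross-term Lyapunov function of Qu and Li \cite{QuLi} for primal--dual dynamics, written with a pseudoinverse. Adding weighted Lyapunov functions of subsystems is classical \cite{Khalil}; see \cite{Bianchin} for time-scale separation between primal--dual flows and linear plants. That momentum can destabilize non-potential games was observed, for other dynamics, in \cite{Ochoa}.

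Section~\ref{sec.pre} sets up the game. Section~\ref{sec.main} recalls the algorithm and proves its convergence. Section~\ref{sec.ex} gives the divergent examples, and Section~\ref{sec.con} concludes.

\textsl{Notations:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\col(\cdot)$ for stacking, $1_m$ for the all-ones vector, $\otimes$ for the Kronecker product, $K^{+}$ for the pseudoinverse of $K$, and $\ii$ for the imaginary unit. Matrices act blockwise on stacked vectors, so trailing factors $\otimes I$ are omitted.

\section{Preliminaries and Formulation}\label{sec.pre}

We first collect the textbook facts that we use, and then describe the game.

\subsection{Preliminaries}

The Laplacian of an undirected graph with weights $a_{ik}=a_{ki}\ge0$, $a_{ii}=0$, is symmetric and positive semidefinite. If the graph is connected, its kernel consists of the constant vectors.

A map $F$ is $\omega$-strongly monotone and $\theta$-Lipschitz, with $\omega>0$, if for all $x,x'$,
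\begin{align*}
(x-x')^T(F(x)-F(x'))&\ge\omega\|x-x'\|^2,\\
\|F(x)-F(x')\|&\le\theta\|x-x'\|.
\end{align*}
These inequalities force $\omega\le\theta$.

If $A$ is a Hurwitz matrix, then $PA+A^TP=-I$ has a unique solution $P$, which is symmetric and positive definite \cite[Theorem 4.6]{Khalil}.

\subsection{Problem Formulation}

There are $m\ge2$ players, numbered consecutively and partitioned into clusters $C_1,\dots,C_N$. They communicate over an undirected graph $\mathcal G_0$ with weights $a^0_{ik}$ and Laplacian $\mathcal L$. Cluster $j$ uses a subgraph $\mathcal G_j$ on $C_j$ with weights $a^j_{ik}$ and Laplacian $L^j$. Put $L=\mathrm{diag}\{L^1,\dots,L^N\}$.

Player $i\in C_j$ has a decision $x_i\in\R^q$ and a continuously differentiable cost $f_i(x_i,x^{-j})$. Here $x=\col(x_1,\dots,x_m)$, and $x^j$, $x^{-j}$ collect the decisions inside and outside $C_j$. Cluster $j$ solves
\begin{equation}\label{game}
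\min_{x^j}\sum_{i\in C_j}f_i(x_i,x^{-j})\quad\text{s.t. }x_i=x_k\ \ \forall i,k\in C_j .
\end{equation}

\begin{definition}
A profile $x^*$ is a Nash equilibrium if, for every $j$, its part $x^{j*}$ solves \eqref{game} with $x^{-j}=x^{-j*}$.
\end{definition}

The assumptions are those of \cite{DengLiu}.

\begin{assumption}\label{as.graph}
Each of $\mathcal G_0,\mathcal G_1,\dots,\mathcal G_N$ is connected.
\end{assumption}

\begin{assumption}\label{as.cost}
Each $f_i$ is convex in $x_i$. The pseudo-gradient $F(x)=\col(\nabla_{x_1}f_1,\dots,\nabla_{x_m}f_m)$ is $\omega$-strongly monotone and $\theta$-Lipschitz.
\end{assumption}

The next lemma follows from the usual contraction argument for variational inequalities (cf.\ \cite{Facchinei}).

\begin{lemma}\label{lem.ne}
Under Assumptions~\ref{as.graph} and~\ref{as.cost}, there is exactly one Nash equilibrium $x^*$. It satisfies $Lx^*=0$ and $F(x^*)\in\range L$.
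\end{lemma}

\begin{proof}
The feasible profiles form the subspace $S=\ker L$. Its complement $S^\perp=\range L$ consists of the vectors whose blocks sum to zero over each cluster. By convexity, $x\in S$ is a Nash equilibrium exactly when $F(x)\in S^\perp$. Equivalently, $x$ is a fixed point of $x\mapsto\Pi(x-\omega\theta^{-2}F(x))$, where $\Pi$ is the orthogonal projection onto $S$. Expanding the square shows that this map is a contraction with constant $(1-\omega^2/\theta^2)^{1/2}$.
\end{proof}

Each player is a chain of $n\ge1$ integrators with input $u_i$:
\begin{equation}\label{plant}
x_i^{(n)}=u_i .
\end{equation}
The task is to drive $x$ to $x^*$ by communication between neighbors.

\section{Main Results}\label{sec.main}

Subsection~\ref{ss.alg} states the algorithm and the gain conditions, and Subsection~\ref{ss.conv} contains the proof.

\subsection{Distributed Algorithm and Gain Design}\label{ss.alg}

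Fix a real polynomial
\[
p(s)=k_1+k_2s+\dots+k_ns^{n-1},\qquad k_n=1,
\]
with all roots in the open left half plane. Its coefficients are then positive. For $n\ge2$, let $A$ be its companion matrix, with ones on the superdiagonal and last row $-(k_1,\dots,k_{n-1})$. Let $PA+A^TP=-I$, $b=\col(0,\dots,0,1)\in\R^{n-1}$, and
\[
\gamma=2\|Pb\|,\qquad c=\|(k_2,\dots,k_n)\|/k_1 .
\]
For $n=1$, put $\gamma=1$ and $c=0$.

With gains $\varepsilon,\kappa_1,\kappa_2>0$, the algorithm of \cite{DengLiu} for player $i\in C_j$ is
\begin{subequations}\label{alg}
\begin{align}
u_i&=-\sum_{l=1}^{n-1}\varepsilon^{n-l}k_lx_i^{(l)}-y_i-\nabla_{x_i}f_i(x_i,\hat x_i^{-j}),\label{alg.a}\\
\dot y_i&=\kappa_1\sum_{k\in C_j}a^j_{ik}(x_i-x_k),\qquad y_i(0)=0,\label{alg.b}\\
\dot{\hat x}_{ik}&=-\kappa_2\Big(\sum_{l=1}^m a^0_{il}(\hat x_{ik}-\hat x_{lk})+a^0_{ik}(\hat x_{ik}-x_k)\Big).\label{alg.c}
\end{align}
\end{subequations}
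Here $\hat x_i=\col(\hat x_{i1},\dots,\hat x_{im})$ is player $i$'s estimate of $x$, and $\hat x_i^{-j}$ is its part outside $C_j$.

Let $H=\mathcal L\otimes I_m+M$, where $M=\mathrm{diag}\{a^0_{11},a^0_{12},\dots,a^0_{mm}\}$. Its smallest eigenvalue $h$ is positive by Lemma~\ref{lem.est} below. Define
\[
\Theta=\big(\theta^2+2k_1\varepsilon^{n-1}\kappa_1\|L\|\big)^{1/2}.
\]
Our gain conditions are
\begin{equation}\label{gains}
\varepsilon^n>\frac{16\gamma c\,\Theta^2}{\omega},\qquad
\kappa_2h\,\varepsilon^{n-1}>\frac{8\gamma\sqrt m\,\theta\,\Theta}{\omega}.
\end{equation}

\begin{remark}
For comparison, we record the conditions of \cite{DengLiu}, which are defined for $n\ge2$. They play no role in the proof of Theorem~\ref{thm.main}. Let $\bar a=\max_{1\le l<n}(2(Pb)_l+k_{l+1})^2$, $k_{\max}=\max_{l\ge2}k_l$ and $\mu>k_1/\omega+(2n-1)/4$. Let $P_2$ and $Q=P_2H+HP_2$ be symmetric and positive definite. The conditions read
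\begin{subequations}\label{old}
\begin{align}
\varepsilon^n&>\tfrac34\bar a(\theta+1),\label{old.a}\\
\kappa_1&<\min\Big\{\frac{\omega k_1}{2\varepsilon^{n-2}(3n-3+\varepsilon\mu^2+2\varepsilon\mu k_1\|L\|)},\nonumber\\
&\qquad\frac1{\|L\|^2\mu^2k_{\max}^2},\ \frac{4\omega\mu+2\omega n+4k_1-\omega}{2\omega\|L\|^2\mu^2\varepsilon^{n-1}}\Big\},\label{old.b}\\
\kappa_2&>\frac{6\varepsilon^n\lambda_{\max}^2(P_2)+\mu^2\theta^2+\frac{\theta^2k_1}{2\omega}+\frac{\theta(n-1)}2}{\varepsilon^{n-1}\lambda_{\min}(Q)}.\label{old.c}
\end{align}
\end{subequations}
Note that \eqref{old.a} does not involve $\omega$.
\end{remark}

\subsection{Convergence Analysis}\label{ss.conv}

Let $\hat x=\col(\hat x_1,\dots,\hat x_m)$, let $e=\hat x-1_m\otimes x$ be the estimation error, and let $\hat F$ stack the gradients in \eqref{alg.a}. The following two facts are known (see \cite{YeHu,Bianchi,DengLiu}); we include their proofs.

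\begin{lemma}\label{lem.est}
Under Assumptions~\ref{as.graph} and~\ref{as.cost}, $H$ is positive definite and $\|\hat F-F(x)\|\le\theta\|e\|$.
\end{lemma}

\begin{proof}
Both summands of $H$ are positive semidefinite. If $w^THw=0$, the first forces $w_{ik}$ to be independent of $i$, and the second forces $w_{ik}=0$ when $i$ is a neighbor of $k$. Every $k$ has a neighbor, so $w=0$.

For $i\in C_j$, the $i$th block of $\hat F$ is the $i$th block of $F$ at the profile $(x^j,\hat x_i^{-j})$. It therefore differs from the $i$th block of $F(x)$ by at most $\theta\|\hat x_i-x\|$. Square and sum over $i$.
\end{proof}

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{as.graph} and~\ref{as.cost} hold, let $n\ge1$, and let the positive gains satisfy \eqref{gains}. Then there are $C,\lambda>0$ such that every solution of \eqref{plant}--\eqref{alg} obeys $\|X(t)\|\le C\exp(-\lambda t)\|X(0)\|$ for all $t\ge0$, where
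\[
X=\col\big(x-x^*,\dot x,\dots,x^{(n-1)},\,y+F(x^*),\,\hat x-1_m\otimes x^*\big).
\]
In particular, the decisions converge globally and exponentially to the Nash equilibrium.
\end{theorem}

\begin{proof}
The closed loop is globally Lipschitz, so its solutions exist for all $t\ge0$. We take $n\ge2$ and treat $n=1$ at the end.

\emph{Step 1: The error system.}
Put
\[
\xi=x-x^*,\quad \eta=y+F(x^*),\quad g=\hat F-F(x^*),\quad r=\eta+g .
\]
Then \eqref{plant} and \eqref{alg.a} say that $\sum_{l=1}^nk_l\varepsilon^{n-l}x^{(l)}=-r$. Let $v_l=\varepsilon^{n-l}x^{(l)}$, $v=\col(v_1,\dots,v_{n-1})$, and
\[
z=\xi+d,\qquad d=\frac1{k_1\varepsilon^n}\sum_{l=1}^{n-1}k_{l+1}v_l .
\]
With $\tau=k_1\varepsilon^{n-1}$ and $K=\tau\kappa_1L$, the closed loop becomes
\begin{subequations}\label{err}
\begin{align}
\tau\dot z&=-r,& \tau\dot\eta&=K\xi,\label{err.a}\\
\dot v&=\varepsilon(Av-br),& \dot e&=-\kappa_2He-1_m\otimes\dot x,\label{err.b}
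\end{align}
\end{subequations}
and the definitions give
\begin{equation}\label{small}
\|d\|\le c\,\varepsilon^{-n}\|v\|,\qquad \|\dot x\|\le\varepsilon^{1-n}\|v\|.
\end{equation}
By Lemma~\ref{lem.ne} and $y(0)=0$, the vector $\eta$ starts, and hence stays, in $\range K$.

\emph{Step 2: The subsystem \eqref{err.a} dissipates $r$.}
Note that $\Theta^2=\theta^2+2\|K\|$. Let $\sigma=\omega/(4\Theta^2)$ and
\[
V_0=\frac\tau2\big(\|z\|^2+2\sigma z^T\eta+\eta^TK^{+}\eta\big).
\]
For $\eta\in\range K$ we have $\eta^TK^+\eta\ge\|\eta\|^2/\Theta^2$. Since $\sigma<1/\Theta$, the form $V_0$ is positive definite on $\R^{mq}\times\range K$. Also $\eta^TK^+K\xi=\eta^T\xi$, so
\begin{align*}
\dot V_0&=-z^Tr+\eta^T\xi-\sigma r^T\eta+\sigma z^TK\xi\\
&=-\xi^Tg-d^Tr-\sigma r^T\eta+\sigma z^TK\xi .
\end{align*}
Assumption~\ref{as.cost} and Lemma~\ref{lem.est} give $\xi^Tg\ge\omega\|\xi\|^2-\theta\|\xi\|\|e\|$ and $\|r-\eta\|=\|g\|\le\theta(\|\xi\|+\|e\|)$. Expanding $\|r-\eta\|^2$ and using Young's inequality, we get
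\begin{align*}
-\xi^Tg&\le-\tfrac\omega2\|\xi\|^2+\tfrac{\theta^2}{2\omega}\|e\|^2,\\
-d^Tr&\le\tfrac\sigma4\|r\|^2+\tfrac1\sigma\|d\|^2,\\
-r^T\eta&\le\theta^2(\|\xi\|^2+\|e\|^2)-\tfrac12\|r\|^2-\tfrac12\|\eta\|^2,\\
z^TK\xi&\le\|K\|\,(2\|\xi\|^2+\|d\|^2).
\end{align*}
Because $\sigma\Theta^2=\omega/4$, $\sigma\|K\|\le1/\sigma$ and $\sigma\theta^2\le\theta^2/(2\omega)$, it follows that
\begin{align}
\dot V_0\le{}&-\frac\omega4\|\xi\|^2-\frac\sigma2\|\eta\|^2-\frac\sigma4\|r\|^2\nonumber\\
&+\frac2\sigma\|d\|^2+\frac{\theta^2}\omega\|e\|^2.\label{D0}
\end{align}

\emph{Step 3: The filters \eqref{err.b} return less than is dissipated.}
Let $V_1=2v^TPv/\varepsilon$ and $V_2=\|e\|^2/(\kappa_2h)$. Then
\begin{align}
\dot V_1&\le-2\|v\|^2+2\gamma\|v\|\|r\|\le-\|v\|^2+\gamma^2\|r\|^2,\label{D1}\\
\dot V_2&\le-2\|e\|^2+\frac{2\sqrt m\|e\|\|\dot x\|}{\kappa_2h}\le-\|e\|^2+\frac{m\|\dot x\|^2}{(\kappa_2h)^2}.\label{D2}
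\end{align}
Take $V=V_0+\frac{\sigma}{4\gamma^2}V_1+\frac{2\theta^2}{\omega}V_2$ and add \eqref{D0}--\eqref{D2} with these weights. The terms in $r$ cancel, and \eqref{small} yields
\[
\dot V\le-\frac\omega4\|\xi\|^2-\frac\sigma2\|\eta\|^2-\frac{\theta^2}{\omega}\|e\|^2-\rho\|v\|^2,
\]
where
\[
\rho=\frac\sigma{4\gamma^2}-\frac{2c^2}{\sigma\varepsilon^{2n}}-\frac{2m\theta^2}{\omega(\kappa_2h\varepsilon^{n-1})^2}.
\]
The conditions \eqref{gains} say precisely that each subtracted term is less than $\sigma/(8\gamma^2)$. Hence $\rho>0$.

Both $(z,\eta,v,e)$ and $(\xi,\eta,v,e)$ are invertible linear images of $X$. Thus, for $\eta\in\range K$, the function $V$ lies between two positive multiples of $\|X\|^2$, and $\dot V\le-2\lambda V$ for some $\lambda>0$. This proves the claim for $n\ge2$.

If $n=1$, set $v=\dot x=-r$, $d=0$ and $V_1=0$. Then \eqref{small} and \eqref{D1} hold trivially with $c=0$ and $\gamma=1$. The argument is unchanged, except that $v$ is not part of the state.
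\end{proof}

We now relate \eqref{gains} to the original conditions.

\begin{corollary}\label{cor.gains}
Let Assumptions~\ref{as.graph} and~\ref{as.cost} hold and let $n\ge2$. The conclusion of Theorem~\ref{thm.main} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The gains $\kappa_1,\kappa_2>0$ are arbitrary, and $\varepsilon$ is sufficiently large (depending on them).
\item[(ii)] The gains $\kappa_1,\kappa_2>0$ satisfy \eqref{old.b} and \eqref{old.c}, and \eqref{old.a} is replaced by
\begin{equation}\label{neweps}
\varepsilon^n>\theta^2\max\Big\{\frac{24\gamma c}{\omega},\ \frac{16\gamma^2m}{k_1^2}\Big\}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) As $\varepsilon\to\infty$ we have $\Theta^2=O(\varepsilon^{n-1})$, so \eqref{gains} eventually holds.

(ii) The first bound in \eqref{old.b} and $\mu>k_1/\omega$ give
\[
k_1\varepsilon^{n-1}\kappa_1\|L\|\le\frac{\omega k_1}{4\mu}\le\frac{\omega^2}4 .
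\]
So $\Theta^2\le\frac32\theta^2$, and \eqref{neweps} implies the first condition in \eqref{gains}. Testing $Q$ on an eigenvector of $H$ for $h$ gives $\lambda_{\min}(Q)\le2h\lambda_{\max}(P_2)$. Apply the inequality of arithmetic and geometric means to the first two terms of the numerator in \eqref{old.c}, and then use $\mu>k_1/\omega$ and \eqref{neweps}:
\[
\kappa_2h\varepsilon^{n-1}>\sqrt6\,\mu\theta\varepsilon^{n/2}>\frac{4\sqrt{6m}\,\gamma\theta^2}{\omega}\ge\frac{8\gamma\sqrt m\,\theta\Theta}{\omega}.
\]
This is the second condition.
\end{proof}

\begin{remark}\label{rem.compare}
Two choices shorten the argument. The weight $K^+$ cancels the coupling $\xi^T\eta$ exactly, so the state need not be split into agreement and disagreement parts. Keeping $r=\eta+g$ whole lets the single inequality \eqref{D1} handle all higher derivatives, with no entrywise estimates of $P$. The auxiliary data $\mu$, $P_2$ and $Q$ are not needed.

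In our notation, the estimates (18) and (19) of \cite{DengLiu} use $\|g\|\le\theta\|e\|$. This fails whenever $e=0$ and $\xi\ne0$. The next section shows that the gap cannot be closed under \eqref{old}.
\end{remark}

\section{Examples}\label{sec.ex}

Take $q=1$, $C_1=\{1,2\}$ and $C_2=\{3,4\}$. Let $\mathcal G_0$, $\mathcal G_1$, $\mathcal G_2$ be complete graphs with unit weights. For $\omega>0$, $\beta\in\R$ and $k=1,2$, let
\begin{equation}\label{exgame}
\begin{split}
f_k&=\tfrac\omega2x_k^2+\beta x_kx_{k+2},\\
f_{k+2}&=\tfrac\omega2x_{k+2}^2-\beta x_kx_{k+2}.
\end{split}
\end{equation}
Then $F(x)=\left[\begin{smallmatrix}\omega I&\beta I\\-\beta I&\omega I\end{smallmatrix}\right]x$. Assumptions~\ref{as.graph} and~\ref{as.cost} hold with $\theta=(\omega^2+\beta^2)^{1/2}$, and $x^*=0$.

\begin{proposition}\label{prop.counter}
For every $n\ge2$ and every $p$ as in Subsection~\ref{ss.alg}, there are $\omega$, $\beta$ and $\varepsilon$ satisfying \eqref{old.a} with the following property. For all $\kappa_1>0$ and all sufficiently large $\kappa_2$, the system \eqref{plant}--\eqref{alg} for the game \eqref{exgame} has a solution with $\|x(t)\|\to\infty$. In particular, \eqref{old} does not imply convergence.
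\end{proposition}

\begin{proof}
The closed loop is linear with real coefficients. We seek a complex solution with $\operatorname{Re}s>0$ of the form
\begin{gather*}
x_1=x_2=\exp(st),\quad x_3=x_4=-\ii\exp(st),\quad y=0,\\
\hat x_{lk}=Tx_k\ \ (l\ne k),\qquad \hat x_{kk}=Ux_k .
\end{gather*}
Its real part is then a solution with $x_1^2+x_3^2=\exp(2t\operatorname{Re}s)$.

Equation \eqref{alg.b} holds for every $\kappa_1$. With $w=s/\kappa_2$, equation \eqref{alg.c} reads $wT=U-2T+1$ and $wU=3(T-U)$, which is solved by
\[
T=T(w)=\frac{w+3}{w^2+5w+3},\qquad U=\frac{3}{w^2+5w+3}.
\]
With $\varphi(\zeta)=\zeta p(\zeta)$, equations \eqref{plant} and \eqref{alg.a} reduce for all four players to
\begin{equation}\label{char}
\varepsilon^n\varphi(s/\varepsilon)+\omega=\ii\beta\,T(s/\kappa_2).
\end{equation}
As $\kappa_2\to\infty$, $T(s/\kappa_2)\to1$ uniformly on bounded sets. By Rouch\'e's theorem, \eqref{char} has a root with $\operatorname{Re}s>0$ for all large $\kappa_2$, provided that the polynomial equation
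\begin{equation}\label{limit}
\varepsilon^n\varphi(s/\varepsilon)=-\omega+\ii\beta
\end{equation}
has one.

For small real $\nu$ we have $\operatorname{Re}\varphi(\ii\nu)=-k_2\nu^2+O(\nu^4)$, and $k_2>0$. Moving such a point $\ii\nu\ne0$ slightly to the right gives $\zeta$ with
\[
\operatorname{Re}\zeta>0,\qquad\operatorname{Re}\varphi(\zeta)<0,\qquad\bar a\,|\varphi(\zeta)|<1 .
\]
Choose $\varepsilon$ with $\varepsilon^n>3\bar a$, and define $\omega>0$ and $\beta$ by $-\omega+\ii\beta=\varepsilon^n\varphi(\zeta)$. Then $s=\varepsilon\zeta$ solves \eqref{limit}. Moreover $\bar a\theta<\varepsilon^n$, so $\frac34\bar a(\theta+1)<\varepsilon^n$, which is \eqref{old.a}. Finally, \eqref{old.b} and \eqref{old.c} hold for small $\kappa_1$ and large $\kappa_2$.
\end{proof}

For a numerical instance, take $n=2$, $k_1=1$, $\omega=1$, $\beta=125$ and $\varepsilon=23$. Here $P=\frac12$, $\bar a=4$ and $\theta<126$, so \eqref{old.a} holds because $529>381$. Equation \eqref{limit} is $s^2+23s=-1+125\ii$, and it has the unstable root $s=1+5\ii$.

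\begin{remark}
Decreasing $\kappa_1$ or increasing $\kappa_2$ does not remove this instability, so it is the bound on $\varepsilon$ that must change. In the construction,
\[
\frac{\theta^2}{\omega\varepsilon^n}=\frac{|\varphi(\zeta)|^2}{-\operatorname{Re}\varphi(\zeta)}\to\frac{k_1^2}{k_2},\qquad\frac\theta\omega\to\infty,
\]
when first $\zeta\to\ii\nu$ and then $\nu\to0$. Hence the order $\theta^2/\omega$ of the first term in \eqref{neweps} cannot be lowered. We have not optimized the constants.
\end{remark}

\section{Conclusions}\label{sec.con}

For connected undirected graphs and strongly monotone, Lipschitz pseudo-gradients, three dissipation inequalities prove that the algorithm of Deng and Liu converges globally and exponentially under the gain conditions \eqref{gains}. For every $n\ge2$, the gain conditions printed in \cite{DengLiu} admit divergent solutions. Replacing their threshold on $\varepsilon$ by \eqref{neweps} restores the theorem with no other change.

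\end{document}
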